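# SHARP QUADRATURE RATES FOR THE CONTROL OF INTEGRAL FRACTIONAL DIFFUSION WITH UNCERTAIN EXPONENT ON ROUGH DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider risk-neutral tracking problems for the integral fractional Laplacian in dimension $N\ge2$, with an exponent uniformly distributed on $[a,b]\subset(0,1)$. The expectation is replaced by a positive quadrature rule with $Q$ nodes, and we study the worst-case error in the optimal control. For the spectral fractional Laplacian, Gauss quadrature converges geometrically on every bounded open set. We show that no rule achieves this for the integral operator. For each $\alpha<1$ we construct one $C^{0,\alpha}$ domain on which every rule has error at least $e^{-C\sqrt Q}$, provided that $a<1/2$ when $N=2$. Gauss quadrature attains $Ce^{-c\sqrt Q}$ on every Hölder domain. Over all bounded open sets of measure at most one, the minimax error is of exact order $1/Q$.

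**Key words.** optimal control, integral fractional Laplacian, uncertain fractional exponent, quadrature, lower bounds, Hölder domains

**AMS subject classifications.** 35R11, 49M25, 65D32, 41A46, 35B27

## 1. Introduction.

Antil, Kouri, and Pfefferer [2] introduced optimal control problems in which the exponent of a fractional diffusion operator is random. They work with spectral powers on Lipschitz domains. They also note that their approach should carry over to the integral fractional Laplacian, if its solutions depend on the exponent in the same way. This remark leads us to the equation

$$(-\Delta)^s u=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\mathbb R^N\setminus\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded and open, and $(-\Delta)^s$ has the Fourier symbol $|\xi|^{2s}$. We write $u=G_sz$.

Throughout, $s$ has the uniform law $P$ on $\Xi=[a,b]$, where $0<a<b<1$. Given $\mu>0$ and a desired state $u_d\in L^2(\Omega)$, let $\bar z$ solve

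$$\min_{z\in Z_{\rm ad}}\ \frac12\int_\Xi\|G_sz-u_d\|_{L^2(\Omega)}^2\,dP(s)+\frac\mu2\|z\|_{L^2(\Omega)}^2. \tag{1.2}$$

Here $Z_{\rm ad}=\{z\in L^2(\Omega):z_-\le z\le z_+\}$, with constants $-\infty\le z_-<0<z_+\le\infty$. A *$Q$-point rule* is a probability measure $P_Q$ supported on at most $Q$ points of $\Xi$. Let $\bar z_Q$ solve (1.2) with $P_Q$ in place of $P$, and set

$$e(\Omega,P_Q):=\sup_{\|u_d\|_{L^2(\Omega)}\le1}\|\bar z-\bar z_Q\|_{L^2(\Omega)}.$$

In [2, Thm. 6.5 and Rem. 6.6], the quadrature error is left as a separate term, to be handled by Gauss quadrature and smoothness in $s$. In the spectral case this works on $\Xi$ regardless of the boundary. Indeed, the power $(-\Delta_D)^{-\zeta}$ of the Dirichlet Laplacian is holomorphic for $\operatorname{Re}\zeta>0$, with norm $\lambda_1^{-\operatorname{Re}\zeta}$. Gauss quadrature therefore has error at most $Ce^{-cQ}$, uniformly over all bounded open sets with $|\Omega|\le1$. We determine how much of this survives for (1.1).

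Earlier results on the map $s\mapsto G_s$ require a regular boundary. Burkovska and Gunzburger [4] prove $C^\infty$ dependence on smooth domains and construct exponentially convergent affine approximations of the bilinear form. Jarohs, Saldaña, and Weth [10, 11] prove $C^1$ dependence in $L^\infty(\Omega)$ on $C^2$ domains. On rough sets, Chandler-Wilde, Hewett, and Moiola [6] show that the energy spaces need not form an interpolation scale. We know of no earlier lower bound for quadrature in the exponent of (1.1), and of no convergence rate on non-Lipschitz domains.

Several of our tools are classical. Many small holes act as a capacitary potential, as shown in [7] and, for fractional operators, in [5, 8]. We need a quantitative version that is uniform in $s$. Rational functions vanishing at the nodes give root-exponential lower bounds for quadrature in Hardy spaces [1]. Here the difficulty is to produce such functions from solutions of (1.1) on a single domain. Our upper bounds use the localized translations of Savaré [15], adapted to fractional problems in [3], and Macaev's theorem on triangular truncation [9].

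Our contributions are as follows.

*Hölder domains.* Gauss quadrature satisfies $e(\Omega,P_Q)\le Ce^{-c\sqrt Q}$ on every $C^{0,\alpha}$ domain (Theorem 3.2). For each $\alpha\in(0,1)$ there is a $C^{0,\alpha}$ domain $\Omega_\alpha$ such that, whenever $a<(N-1)/2$,

$$e(\Omega_\alpha,P_Q)\ge e^{-C\sqrt Q}\qquad\text{for every }Q\text{ and every }Q\text{-point rule}$$

(Theorem 5.1). The condition on $a$ is automatic for $N\ge3$. The rule may be tailored to the domain, and smooth desired states do not help.

*Surrogates and regularity in the exponent.* Under the same assumptions, the same lower bound holds for every affine approximation of $G_s$ with $Q$ terms, in the operator norm. The map $s\mapsto G_s$ is of Gevrey order two on Hölder domains, and this order cannot be lowered in general (Corollary 5.4).

*Arbitrary open sets.* Gauss quadrature satisfies $e(\Omega,P_Q)\le C/Q$, uniformly over all bounded open sets with $|\Omega|\le1$ (Theorem 3.2). Every rule has error at least $c/Q$ on some perforated cube, which depends on the rule (Theorem 6.1).

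The paper is organized as follows. Section 2 studies the dependence of $G_s$ on $s$, and section 3 derives the upper bounds for the control. Section 4 analyzes periodic perforations. The lower bounds are proved in sections 5 and 6.

## 2. The uncertain fractional equation.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and we also use $\|\cdot\|$ for the operator norm. Functions on $\Omega$ are extended by zero, data on $\mathbb R^N$ are restricted to $\Omega$, and operators are extended complex linearly. The positive constants $c$ and $C$ may change from line to line. They never depend on $s$, $Q$, or the rule.

With the unitary Fourier transform, let

$$\|v\|_\sigma^2:=\int_{\mathbb R^N}|\xi|^{2\sigma}|\hat v(\xi)|^2\,d\xi .$$

The energy space $\widetilde H^s(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $H^s(\mathbb R^N)$, equipped with $\|\cdot\|_s$. The solution $G_sz$ is the Riesz representative of $z$ in this space. Thus

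$$(G_sz,z)=\sup_{0\ne v\in C_c^\infty(\Omega)}\frac{|(z,v)|^2}{\|v\|_s^2}, \tag{2.1}$$

$$\|G_sz-v\|_s^2=(G_sz,z)-2\operatorname{Re}(z,v)+\|v\|_s^2\qquad\forall v\in\widetilde H^s(\Omega). \tag{2.2}$$

### 2.1. Arbitrary open sets.

In this subsection the constants depend only on $N$, $\Xi$, and an upper bound for $|\Omega|$.

**Lemma 2.1.** *The following hold.*

(i) *$\|v\|\le C\|v\|_s$ for $v\in\widetilde H^s(\Omega)$ and $0\le s\le1$.*

(ii) *The norm of $G_a$ in the Schatten class $\mathcal S_p$, $p=N/a$, is at most $C$.*

(iii) *For some $C_0>0$, the family $e^{-C_0s}G_s$ is nonincreasing in the sense of quadratic forms.*

*Proof.* We use the argument of Li and Yau [14]. If $v_1,\dots,v_k\in\widetilde H^s(\Omega)$ are orthonormal in $L^2$, Bessel's inequality gives $\sum_i|\hat v_i|^2\le(2\pi)^{-N}|\Omega|$. At least half of the integral of this sum therefore lies outside a ball of radius $ck^{1/N}$. Hence $\sum_i\|v_i\|_s^2\ge ck^{1+2s/N}$.

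The case $k=1$ is (i). Taking eigenfunctions shows that the $k$th eigenvalue of $G_a$ is at most $Ck^{-2a/N}$, which gives (ii). Finally, for $v\in C_c^\infty(\Omega)$,

$$\frac{d}{ds}\|v\|_s^2\ge-2\|\hat v\|_\infty^2\int_{|\xi|<1}\big|\log|\xi|\big|\,d\xi\ge-C\|v\|^2\ge-C_0\|v\|_s^2 .$$

Together with (2.1), this proves (iii). ∎

The optimality system also involves $G_s^2$. Squaring does not preserve the order of noncommuting operators, so this term needs a separate argument.

**Proposition 2.2.** *If $\|v\|=\|w\|=1$, then $s\mapsto(G_sv,w)$ and $s\mapsto(G_s^2v,w)$ have total variation at most $C$ on $\Xi$.*

*Proof.* It suffices to prove this for $e^{-C_0s}G_s$. Given $a=t_0<\dots<t_m=b$, set

$$X_i=e^{-C_0t_i}G_{t_i},\qquad \Delta_i=X_{i-1}-X_i\quad(1\le i\le m),\qquad\Delta_{m+1}=X_m.$$

Then $\Delta_i\ge0$ and $X_i=\sum_{j>i}\Delta_j$. Define $Yv=(\Delta_i^{1/2}v)_{i=1}^{m+1}$, so that $Y^*Y=X_0$. The first assertion follows from $\sum_i|(\Delta_iv,w)|\le\|Yv\|\|Yw\|\le C$.

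The block matrix $YY^*=(\Delta_i^{1/2}\Delta_j^{1/2})_{i,j}$ has the same $\mathcal S_p$ norm as $X_0$. By Macaev's theorem [9, Chap. III], taking the strictly upper triangular part of a block matrix is bounded on $\mathcal S_p$ for $1<p<\infty$, with a bound depending only on $p$. The strictly upper triangular part $R$ of $YY^*$ therefore satisfies $\|R\|\le C$. Moreover,

$$(RYv)_i=\Delta_i^{1/2}X_iv,\qquad X_{i-1}^2-X_i^2=\Delta_iX_i+X_i\Delta_i+\Delta_i^2 .$$

The Cauchy–Schwarz inequality now gives

$$\sum_{i=1}^m|((X_{i-1}^2-X_i^2)v,w)|\le(2\|R\|+\|X_0\|)\|Yv\|\|Yw\|\le C.\qquad∎$$

### 2.2. Hölder domains.

A bounded domain is of class $C^{0,\alpha}$ if, near each boundary point and after a rotation, it is the region above the graph of an $\alpha$-Hölder function. Constants may now depend on $\Omega$.

**Proposition 2.3.** *Let $\Omega$ be of class $C^{0,\alpha}$, $0<\alpha<1$. For every $n\ge0$ there is an operator-valued polynomial $\Pi_n$ of degree at most $n$ such that*

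$$\sup_{s\in\Xi}\|G_s-\Pi_n(s)\|\le Ce^{-c\sqrt n}.$$

*Proof. Step 1: inward translation.* Choose a smooth nonnegative partition of unity $\chi_0,\dots,\chi_I$ on $\mathbb R^N$. We require that $\chi_0$ vanish near $\partial\Omega$ and that each other $\chi_i$ have compact support in a boundary chart. Let $\nu_i$ be the upward unit vector of that chart, and let $\nu_0=0$. For $u\in\widetilde H^s(\Omega)$ and $0<t\le t_0$, with $t_0$ small, set

$$\tau_iu=u(\cdot-t\nu_i),\qquad Wu=\sum_i\chi_i\tau_iu.$$

By the Hölder condition, the support of $Wu$ has distance at least $2ct^{1/\alpha}$ from $\mathbb R^N\setminus\Omega$. Also, $\|\tau_iu-u\|\le2t^s\|u\|_s$.

Let $D=(-\Delta)^{s/2}$. The commutators $[D,\chi_i]$ sum to zero. They are bounded on $L^2$, uniformly for $s\in\Xi$, because their kernels are bounded by $C\min\{1,|x-y|\}|x-y|^{-N-s}$. We have

$$DWu=\sum_i\chi_i\tau_iDu+\sum_i[D,\chi_i](\tau_iu-u).$$

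By convexity, the squared norm of the first sum is at most

$$\int\sum_i\chi_i(x+t\nu_i)|Du(x)|^2\,dx\le(1+Ct)\|u\|_s^2.$$

Let $v\in C_c^\infty(\Omega)$ be the mollification of $Wu$ at radius $ct^{1/\alpha}$. We conclude that

$$\|v\|_s\le(1+Ct^a)\|u\|_s,\qquad\|v-u\|\le Ct^a\|u\|_s,\qquad\|v\|_{s+1}\le Ct^{-1/\alpha}\|u\|_s. \tag{2.3}$$

*Step 2: a holomorphic approximation.* For $\Lambda\ge e$, let $[\xi]$ be the point of $[1/\Lambda,\Lambda]$ nearest to $|\xi|$, and define

$$q_\zeta(\xi)=[\xi]^{2\zeta}\max\{1,|\xi|/\Lambda\}^2 .$$

Let $G_\zeta^\Lambda$ be the solution operator of the form with symbol $q_\zeta$ on $H_0^1(\Omega)$. On the rectangle

$$a/2\le\operatorname{Re}\zeta\le1,\qquad|\operatorname{Im}\zeta|\le(2\log\Lambda)^{-1},$$

we have $\operatorname{Re}q_\zeta\ge\frac12q_{\operatorname{Re}\zeta}\ge\frac12|\xi|^{2\operatorname{Re}\zeta}$. By the Lax–Milgram lemma and Lemma 2.1(i), $G^\Lambda_\zeta$ is holomorphic there, and $\|G^\Lambda_\zeta\|\le C$ independently of $\Lambda$.

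For $s\in\Xi$, (2.1) gives $G_s^\Lambda\le G_s$. For a bound in the other direction, let $\|z\|=1$ and $u=G_sz$, and take $v$ from Step 1. Since $q_s\le|\xi|^{2s}+\Lambda^{-2a}+\Lambda^{-2}|\xi|^{2s+2}$, (2.3) yields

$$(G_s^\Lambda z,z)\ge2\operatorname{Re}(z,v)-\int q_s|\hat v|^2\ge(G_sz,z)-C\big(t^a+\Lambda^{-2a}+\Lambda^{-2}t^{-2/\alpha}\big).$$

The choice $t=t_0\Lambda^{-\alpha/2}$ gives $\|G_s-G_s^\Lambda\|\le C\Lambda^{-a\alpha/2}$.

*Step 3: polynomial approximation.* The rectangle contains the Bernstein ellipse of $\Xi$ with parameter $1+c/\log\Lambda$. Truncating the Chebyshev series of $G_s^\Lambda$ at degree $n$ therefore produces an error of at most $C(\log\Lambda)e^{-cn/\log\Lambda}$. For $n\ge1$, take $\log\Lambda=\sqrt n$. The case $n=0$ is trivial. ∎

## 3. The optimal control problem.

Set

$$M=\int G_s\,dP,\qquad K=\int G_s^2\,dP,\qquad S=(\mu+K)^{-1}M,$$

and define $M_Q$, $K_Q$, $S_Q$ in the same way from $P_Q$. The unique solution of (1.2) is characterized by

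$$(\mu\bar z+K\bar z-Mu_d,\,z-\bar z)\ge0\qquad\forall z\in Z_{\rm ad}.$$

Testing with $\bar z_Q$ and adding the corresponding inequality for $\bar z_Q$ gives

$$\mu\|\bar z-\bar z_Q\|\le\|(K-K_Q)\bar z-(M-M_Q)u_d\|. \tag{3.1}$$

The right-hand side is the counterpart of the term $\mathcal E_{\rm quad}$ in [2, Thm. 6.5], so our lower bounds apply to that term as well. Comparison with the control $z=0$ shows that $\|\bar z\|\le\mu^{-1/2}\|u_d\|$.

**Lemma 3.1.** *There is $c_*>0$, depending only on $N$, $\Xi$, $\mu$, $z_\pm$, and a bound for $\operatorname{diam}\Omega$, with the following property. If $\|u_d\|_\infty\le c_*$, then $\bar z=Su_d$, and $\bar z_Q=S_Qu_d$ for every rule.*

*Proof.* By the maximum principle, the Green function of $\Omega$ lies between zero and the Riesz kernel. It is thus at most $C|x-y|^{2a-N}$ for $s\in\Xi$. By Young's inequality, $M$ and $K$ are bounded from $L^p$ to $L^q$ whenever $0\le1/p-1/q\le a/N$.

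The function $z=Su_d$ satisfies $\|z\|\le C\|u_d\|$ and $\mu z=Mu_d-Kz$. Finitely many iterations give $\|z\|_\infty\le C\|u_d\|_\infty$. For small $c_*$, the unconstrained minimizer $z$ is therefore admissible. The same constants work for $P_Q$. ∎

**Theorem 3.2** (upper bounds). *Let $P_Q$ be the $Q$-point Gauss–Legendre rule on $\Xi$.*

(i) *If $\Omega$ is of class $C^{0,\alpha}$, $0<\alpha<1$, then $e(\Omega,P_Q)\le Ce^{-c\sqrt Q}$, with constants depending on $\Omega$.*

(ii) *If $\Omega$ is any bounded open set with $|\Omega|\le1$, then $e(\Omega,P_Q)\le C/Q$, where $C$ depends only on $N$, $\Xi$, and $\mu$.*

*Proof.* By (3.1), it suffices to bound $\|M-M_Q\|+\|K-K_Q\|$. The rule is exact for $\Pi_{Q-1}$ and $\Pi_{Q-1}^2$, so (i) follows from Proposition 2.3.

For (ii), we use Koksma's inequality

$$\Big|\int f\,d(P-P_Q)\Big|\le\operatorname{Var}(f)\sup_{J}|P(J)-P_Q(J)|,$$

where $J$ ranges over intervals. By the Chebyshev–Markov–Stieltjes inequalities, the supremum is at most twice the largest weight, which is $O(1/Q)$ [16, sects. 3.41 and 15.3]. Proposition 2.2 completes the proof. ∎

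## 4. The perforated equation.

The lower bounds rest on a formula for the response of a periodic array of thin obstacles to an oscillating source. For an $\varepsilon\mathbb Z^d$-periodic distribution $f$, we write $f=\sum_kf_ke^{ik\cdot x}$, where $k\in(2\pi/\varepsilon)\mathbb Z^d$.

**Lemma 4.1** (localization). *Let $\varphi\in C_c^\infty(\mathbb R^N;\mathbb C)$ with $\|\varphi\|=1$, let $T\ge1$, and set $\psi=\varphi e^{iTx_N}$. Let $f$ be $\varepsilon\mathbb Z^N$-periodic with $\varepsilon T\le1$, and define*

$$\kappa_k=k+Te_N,\qquad[f]_\sigma^2=\sum_k|\kappa_k|^{2\sigma}|f_k|^2 .$$

*If $|\sigma|\le b$ and $[f]_\sigma<\infty$, then*

$$\big|\,\|\psi f\|_\sigma-[f]_\sigma\big|\le CT^{-1}[f]_\sigma,$$

*where $C$ depends only on $\varphi$, $N$, and $b$.*

*Proof.* Assume that $[f]_\sigma=1$, and let $F$ have the coefficients $F_k=|\kappa_k|^\sigma f_k$. Expanding the square gives

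$$\big|\|\psi F\|^2-1\big|\le\sum_{k\ne0}\Big|\int|\varphi|^2e^{ik\cdot x}dx\Big|\le C\varepsilon. \tag{4.1}$$

Furthermore,

$$|\xi|^\sigma\widehat{\psi f}(\xi)-\widehat{\psi F}(\xi)=\sum_kF_k\Big(\frac{|\xi|^\sigma}{|\kappa_k|^\sigma}-1\Big)\hat\varphi(\xi-\kappa_k). \tag{4.2}$$

Each $\kappa=\kappa_k$ satisfies $|\kappa|\ge T$, and

$$\Big|\frac{|\xi|^\sigma}{|\kappa|^\sigma}-1\Big|\le\frac CT(1+|\xi-\kappa|)^2(1+|\xi|^{-b}).$$

For $|\xi-\kappa|\le|\kappa|/2$, this follows from the mean value theorem. Otherwise it follows from $T\le|\kappa|\le2|\xi-\kappa|$ and $|\xi|\le3|\xi-\kappa|$.

Thus (4.2) is bounded by $CT^{-1}(1+|\xi|^{-b})F^*(\xi)$, where

$$F^*(\xi)=\sum_k|F_k|(1+|\xi-\kappa_k|)^{-N-1}.$$

The points $\kappa_k$ are $1$-separated, so the Cauchy–Schwarz inequality gives $\|F^*\|+\|F^*\|_\infty\le C$. Since $2b<N$, the $L^2$ norm of (4.2) is at most $C/T$. ∎

We next solve the cell problem in a dimension $d>2s$. Let $I_s$ be the Riesz kernel on $\mathbb R^d$ with symbol $|\xi|^{-2s}$. The equilibrium measure of the closed ball $\overline B_r$ is a positive measure $\nu$ on that ball, with $I_s*\nu=1$ there [13, Chap. II]. Its mass is $\operatorname{cap}(s)r^{d-2s}$, where

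$$\operatorname{cap}(s)=\frac{4^s\pi^{d/2}\,\Gamma(d/2)}{\Gamma(d/2-s)\,\Gamma(d/2-s+1)}.$$

We use only that this function is smooth and positive. Define

$$V=\operatorname{cap}(s)\,r^{d-2s}\varepsilon^{-d},\qquad\delta=(r/\varepsilon)^{d-2s}. \tag{4.3}$$

**Lemma 4.2** (cell problem). *Let $s$ range over a compact subset of $(0,\min\{1,d/2\})$, and let $\delta$ be sufficiently small. There are a function $U\ge0$ and a measure $\Theta\ge0$, both $\varepsilon\mathbb Z^d$-periodic with mean one, such that $U$ vanishes on $\varepsilon\mathbb Z^d+\overline B_r$, $\Theta$ is supported on this set, and*

$$\sum_{k\ne0}|k|^{2s}|U_k|^2\le(1+C\delta)V,\qquad\sum_{k\ne0}|k|^{-2s}|\Theta_k|^2\le\frac{1+C\delta}{V}.$$

*Proof.* The periodic kernel $I_s^\sharp=\varepsilon^{-d}\sum_{k\ne0}|k|^{-2s}e^{ik\cdot x}$ satisfies

$$|I_s^\sharp(x)-I_s(x)|\le C\varepsilon^{2s-d}\qquad\text{for }|x|\le\varepsilon/2.$$

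To see this, scale to $\varepsilon=1$. Let $h_t$ be the heat kernel and $h_t^\sharp$ its periodization. The difference of the two kernels equals

$$\frac1{\Gamma(s)}\int_0^\infty t^{s-1}(h_t^\sharp-1-h_t)\,dt.$$

The expression in parentheses is $O(1)$ for $t\le1$ and $O(t^{-d/2})$ for $t\ge1$, which proves the bound.

Consequently, $p=I_s^\sharp*\nu$ has mean zero and satisfies $|p-1|\le C_1\delta$ on $\overline B_r$. Let $\nu^\sharp$ be the periodization of $\nu$, which has mean $V$. Then

$$\sum_{k\ne0}|k|^{2s}|p_k|^2=\sum_{k\ne0}|k|^{-2s}|\nu^\sharp_k|^2=\varepsilon^{-d}\int p\,d\nu\le(1+C_1\delta)V.$$

Take $\Theta=\nu^\sharp/V$. Let $U$ be $(1-C_1\delta-p)_+$ divided by its mean, which is at least $1-C_1\delta$. The sum $\sum|k|^{2s}|p_k|^2$ is a multiple of the periodic Gagliardo integral, so truncation does not increase it. This gives the bound for $U$. ∎

Now let $d=N-1$, write $x=(x',x_N)$, and denote the array of cylinders of radius $r$ by

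$$Z(r)=\{x:\operatorname{dist}(x',\varepsilon\mathbb Z^d)\le r\}.$$

Fix a real $\varphi\in C_c^\infty(B_1)$ with $\|\varphi\|=1$, and let $\psi=\varphi e^{iTx_N}$.

**Proposition 4.3.** *Let $s$ be as in Lemma 4.2, let $\varepsilon\le T^{-2}$, and let $\vartheta:=T^{-1}+\delta$ be sufficiently small. Suppose that the bounded open set $\Omega$ satisfies*

$$B_1\cap Z\big(r(1-1/T)\big)\subset B_1\setminus\Omega\subset Z\big(r(1+1/T)\big). \tag{4.4}$$

*Then*

$$(G_s\psi,\psi)=\frac{1+O(\vartheta)}{T^{2s}+V}.$$

*Moreover, there is $w\in\widetilde H^s(\Omega)$ with $\|w\|\le CT^{-2s}$ and $\|G_s\psi-w\|_s^2\le C\vartheta T^{-2s}$. The constants are independent of $\Omega$, $T$, $r$, and $\varepsilon$.*

*Proof.* Put $E=(T^{2s}+V)^{-1}$. From Lemma 4.2, take $U$ for the radius $r(1+2/T)$ and $\Theta$ for the radius $r(1-1/T)$. These changes of radius multiply $V$ by $1+O(1/T)$. We regard $U$ and $\Theta$ as independent of $x_N$. Their nonzero frequencies then satisfy $|k|\le|\kappa_k|\le(1+1/T)|k|$.

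The measure $\psi\Theta$ is supported outside $\Omega$. Hence (2.1) and Lemma 4.1 give, for every real $\theta$,

$$(G_s\psi,\psi)\le\|\psi(1-\theta\Theta)\|_{-s}^2\le(1+C\vartheta)\Big(\frac{(1-\theta)^2}{T^{2s}}+\frac{\theta^2}V\Big).$$

For $\theta=VE$, the right-hand side equals $(1+C\vartheta)E$.

The function $w=E\psi U$ has compact support in $\Omega$. Lemma 4.1 gives

$$\|w\|_s^2\le(1+C\vartheta)E,\qquad\|w\|^2\le CE^2(1+\varepsilon^{2s}V)\le CE^2,$$

so $w\in\widetilde H^s(\Omega)$. Since $|U_k|\le U_0=1$, the second inequality in (4.1) shows that $(\psi,w)=(1+O(\varepsilon))E$. By (2.2),

$$0\le\|G_s\psi-w\|_s^2\le(G_s\psi,\psi)-(1-C\vartheta)E.$$

Together with the upper bound, this proves all assertions. ∎

## 5. Lower bounds on a Hölder domain.

In this section $d=N-1$, and $\alpha\in(0,1)$ is fixed.

### 5.1. The domain.

To each triple of integers $(j,n,i)$ with $n\ge1$, $j\ge2n+4$, and $0\le i\le n$, we assign

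$$T=2^n,\quad r=2^{-j},\quad A=1+\frac in,\quad\varepsilon=T^{-2}A^{-1/d},\quad\lambda=2^{-2j/(1-\alpha)}.$$

We also assign to it the *brush*

$$\beta(y')=\sum_{y_0\in\varepsilon\mathbb Z^d,\ |y_0|\le2}T\Big(2-\frac{|y'-y_0|}{r}\Big)_+ .$$

The cones in this sum are disjoint because $r\le\varepsilon/8$. Thus $\beta$ is supported in $B_3$, is bounded by $2T$, and has Lipschitz constant $T/r$. The rescaled brush $\lambda\beta((x'-x_0')/\lambda)$ has height at most $1/2$. Its $\alpha$-Hölder seminorm is at most

$$(2\lambda T)^{1-\alpha}(T/r)^\alpha\le2\lambda^{1-\alpha}4^{j}=2.$$

There are at most $j^2$ triples for each $j$, and $\sum_{j\ge6}6j^24^{-j}<1$. We can therefore choose the centers $x_0'$ on a line so that the balls $B_{3\lambda}(x_0')$ are disjoint and contained in $B_{1/2}$.

Let $h$ be the supremum of all the rescaled brushes. Its $\alpha$-Hölder seminorm is at most two, so

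$$\Omega_\alpha:=\{x:\ |x'|<1,\ h(x')<x_N<1\}$$

is a $C^{0,\alpha}$ domain. It depends only on $N$ and $\alpha$.

**Theorem 5.1** (root-exponential lower bounds). *Let $\Omega=\Omega_\alpha$ and $a<(N-1)/2$.*

(i) *For every integer $k\ge0$ there is a constant $C$ with the following property. For every $Q\ge1$ and every $Q$-point rule, there is a real $u_d\in C_c^\infty(\mathbb R^N)$ with $\|u_d\|\le1$ and $\|u_d\|_{C^k(\mathbb R^N)}\le1$ such that*

$$\|\bar z-\bar z_Q\|\ge e^{-C\sqrt Q}.$$

(ii) *There is a constant $C$ such that, for every $Q\ge1$, all bounded functions $\theta_1,\dots,\theta_Q$ on $\Xi$, and all bounded operators $R_1,\dots,R_Q$ on $L^2(\Omega)$,*

$$\sup_{s\in\Xi}\Big\|G_s-\sum_{q=1}^Q\theta_q(s)R_q\Big\|\ge e^{-C\sqrt Q}.$$

The idea is as follows. A brush of level $n$ changes from invisible to absorbing as $s$ crosses a window of width about $1/n$. The index $j$ moves this window through about $n$ positions, and the index $i$ provides about $n$ independent responses at each position. Accuracy $e^{-Cn}$ therefore requires about $n^2$ nodes.

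### 5.2. Auxiliary estimates.

For a given triple, let $x_0=(x_0',\lambda T)$ and define

$$\Psi(x)=\lambda^{-N/2}\psi\Big(\frac{x-x_0}\lambda\Big),\qquad\ell_j=\frac\lambda T .$$

Fix $a_1\in(a,\min\{b,d/2\})$. For $s\in[a,a_1]$ we have $V/T^{2s}=A\rho_j(s)$, where

$$\rho_j(s)=\operatorname{cap}(s)\,2^{(d-2s)(ng(s)-j)},\qquad g(s)=\frac{2d-2s}{d-2s}. \tag{5.1}$$

The function $g$ is strictly increasing and greater than two. We consider only indices with $ng(a)\le j\le ng(a_1)$. For large $n$ these are admissible, and $e^{-Cn}\le\ell_j\le2^{-n}$.

**Lemma 5.2.** *There are $\gamma,C>0$ such that, for all large $n$, all such $j$, all $i$, and all $s\in\Xi$,*

$$\Big|\ell_j^{-2a}(G_s\Psi,\Psi)-\frac{\ell_j^{2(s-a)}}{1+A\rho_j(s)}\Big|+\ell_j^{-2a}\|G_s\Psi\|^2\le Ce^{-\gamma n}.$$

*The fraction is understood to be zero for $s>a_1$.*

*Proof.* At height $T+t$, the cones of $\beta$ have radius $r(1-t/T)$. Hence $(\Omega_\alpha-x_0)/\lambda$ satisfies (4.4). Since $r/\varepsilon\le2^{1-n(g(a)-2)}$, we have $\vartheta\le Ce^{-cn}$ on $[a,a_1]$. For these $s$, Proposition 4.3 and scaling give

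$$(G_s\Psi,\Psi)=\ell_j^{2s}\,\frac{1+O(\vartheta)}{1+A\rho_j(s)},\qquad\|G_s\Psi\|\le C\ell_j^{2s}+C\vartheta^{1/2}\ell_j^s.$$

In the second estimate we applied Lemma 2.1(i) on $\Omega_\alpha$ to the rescaled remainder $G_s\psi-w$.

For $s>a_1$, (2.1) and Lemma 4.1 with $f=1$ give

$$\|G_s\Psi\|^2\le C(G_s\Psi,\Psi)\le C\|\Psi\|_{-s}^2\le C\ell_j^{2s}\le C\ell_j^{2a}\,4^{-n(a_1-a)}.\qquad∎$$

**Lemma 5.3.** *There is an absolute constant $L\ge2$ with the following property. Let $m\ge1$, and let $A_0<\dots<A_{4m}$ be points of $[1,2]$ with gaps at least $1/(8m)$. For a polynomial $p$ of degree at most $2m$, set*

$$|p|_*=\max_{[1,2]}|p|,\qquad H_p(\rho)=\frac{\rho^mp(\rho)}{\prod_{l=0}^{4m}(1+A_l\rho)}.$$

*Then:*

(a) *$H_p(\rho)=\sum_lh_l/(1+A_l\rho)$, with $\sum_l|h_l|\le L^m|p|_*$;*

(b) *$|H_p(\rho)|\le(L\min\{\rho,1/\rho\})^m|p|_*$ for $\rho>0$;*

(c) *$\int_1^2|H_p|\,d\rho\ge L^{-m}|p|_*$.*

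*Proof.* Let $|p|_*=1$. Chebyshev's growth bound gives $|p(\rho)|\le C^m(1+|\rho|)^{2m}$ for real $\rho$. For $\rho>0$ the denominator of $H_p$ is at least $(1+\rho)^{4m}$, and (b) follows.

The partial fraction coefficients are

$$h_l=\frac{(-1/A_l)^m\,p(-1/A_l)}{\prod_{l'\ne l}(1-A_{l'}/A_l)}.$$

The numerator has modulus at most $C^m$. The denominator has modulus at least $(16m)^{-4m}\,l!\,(4m-l)!\ge(8e)^{-4m}$. This proves (a).

By Markov's inequality, $|p'|\le8m^2$ on $[1,2]$. Hence $|p|\ge1/2$ on a subinterval of length $1/(16m^2)$. The denominator of $H_p$ is at most $5^{4m+1}$ there, which proves (c). ∎

### 5.3. Proof of Theorem 5.1.

*Choice of parameters.* Set

$$L'=2eL^2,\qquad\tau=\min\Big\{\frac14,\frac{\gamma}{2\log(eL^2)}\Big\},\qquad m=\lfloor\tau n\rfloor .$$

Then

$$(L/L')^m\le\tfrac12(eL)^{-m},\qquad(eL^2)^{-m}\ge e^{-\gamma n/2}. \tag{5.2}$$

The indices $i=l\lfloor n/(4m)\rfloor$, $0\le l\le4m$, give numbers $A_l$ to which Lemma 5.3 applies. Denote the corresponding functions $\Psi$ by $\Psi_{j,l}$.

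Since $\ell_j\ge e^{-Cn}$, we can fix $\eta\in(0,(a_1-a)/3)$, independent of $n$, such that $\ell_j^{6\eta}\ge e^{-\tau n/2}$. Let $\mathcal J$ be the set of integers in $[ng(a+\eta),ng(a+2\eta)]$. For large $n$ it has between $cn$ and $Cn$ elements.

Let $n$ be large and $j\in\mathcal J$. By (5.1),

$$0<(\log\rho_j)'\le Cn\ \text{ on }[a,a_1],\qquad\rho_j(a)<1,\qquad\rho_j(a+3\eta)>2.$$

Thus $\rho_j$ maps a subinterval of $[a,a+3\eta]$ onto $[1,2]$. On that subinterval,

$$\ell_j^{2(s-a)}\ge e^{-\tau n/2}\ge e^{-m}\max\{1,\rho_j'(s)\}. \tag{5.3}$$

Define $w_{j,p}(s)=\ell_j^{2(s-a)}H_p(\rho_j(s))$ on $[a,a_1]$, and extend it by zero to $\Xi$. Finally, take $n=\lceil C_2\sqrt Q\rceil$ with a sufficiently large constant $C_2$. In particular, all statements made for large $n$ hold for every $Q\ge1$.

*Proof of* (i). Call a node $s\in[a,a_1]$ *active* for $j$ if $1/L'\le\rho_j(s)\le L'$. Since $\rho_{j+1}/\rho_j\le2^{-(d-2a_1)}$, each node is active for at most $C$ indices. Some $j\in\mathcal J$ therefore has at most $CQ/n$ active nodes. For large $C_2$, this number is at most $m$.

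For this $j$, let $p(\rho)$ be the product of $(\rho-\rho_j(s))^2$ over the active nodes, normalized by $|p|_*=1$. The function $w_{j,p}$ is nonnegative and vanishes at the active nodes. By Lemma 5.3(b), it is at most $(L/L')^m$ at the other nodes.

The density of $P$ is at least one. Hence (5.3), the substitution $\rho=\rho_j(s)$, and Lemma 5.3(c) give $\int w_{j,p}\,dP\ge(eL)^{-m}$. Therefore

$$\int w_{j,p}\,d(P-P_Q)\ge\tfrac12(eL)^{-m}.$$

By Lemma 5.3(a) and (5.2), there is an $l$ such that

$$\Big|\int_{[a,a_1]}\frac{\ell_j^{2(s-a)}}{1+A_l\rho_j(s)}\,d(P-P_Q)(s)\Big|\ge\tfrac12e^{-\gamma n/2}. \tag{5.4}$$

Let $\Psi=\Psi_{j,l}$. From $\mu S=M-KS$ we obtain

$$|\mu(S\Psi,\Psi)-(M\Psi,\Psi)|=|(S\Psi,K\Psi)|\le C\sup_{s\in\Xi}\|G_s\Psi\|^2,$$

and the same holds for $S_Q$ and $M_Q$. Lemma 5.2 and (5.4) now imply

$$\mu\,|((S-S_Q)\Psi,\Psi)|\ge\ell_j^{2a}\big(\tfrac12e^{-\gamma n/2}-Ce^{-\gamma n}\big)\ge e^{-Cn}.$$

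Thus $\|(S-S_Q)f\|\ge e^{-Cn}$ for $f=\operatorname{Re}\Psi$ or $f=\operatorname{Im}\Psi$.

We have $\|f\|\le1$ and $\|f\|_{C^k}\le e^{Cn}$. For a large constant $C_3$, the function $u_d=e^{-C_3n}f$ therefore satisfies the required bounds and the hypothesis of Lemma 3.1. Then $\bar z-\bar z_Q=(S-S_Q)u_d$, which proves (i).

*Proof of* (ii). Let $\mathcal J'\subset\mathcal J$ be a maximal arithmetic progression with a fixed difference $j_*$. We choose $j_*$ so that $2^{1-j_*(d-2a_1)}\le1/(3L')$. Consider the functions

$$w=\sum_{j\in\mathcal J'}w_{j,p_j},\qquad\deg p_j\le2m .$$

Suppose that $\max_j|p_j|_*=1$, and let the maximum be attained at $j_0$. By Lemma 5.3(c) and (5.3), there is an $s$ with $\rho_{j_0}(s)\in[1,2]$ and $|w_{j_0,p_{j_0}}(s)|\ge(eL)^{-m}$. By Lemma 5.3(b), the other terms contribute at this point at most

$$2\sum_{t\ge1}L^m(3L')^{-tm}\le(L/L')^m .$$

Hence $\|w\|_\infty\ge\frac12(eL)^{-m}$. In particular, these functions form a space of dimension $(2m+1)|\mathcal J'|\ge cn^2$. For large $C_2$, this dimension exceeds $Q$.

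Let $X$ be the span of $\theta_1,\dots,\theta_Q$. By the Krein–Krasnoselskii–Milman lemma [12, Lem. IV.2.3], a subspace of dimension greater than $\dim X$ contains a nonzero $w$ with $\operatorname{dist}(w,X)=\|w\|_\infty$. Take such a $w$, normalized as above.

Let $E$ denote the supremum in (ii). Each function $s\mapsto(G_s\Psi_{j,l},\Psi_{j,l})$ lies within distance $E$ of $X$. Lemmas 5.2 and 5.3(a) therefore give

$$\tfrac12(eL)^{-m}\le\operatorname{dist}(w,X)\le CnL^m\big(e^{-\gamma n}+e^{Cn}E\big).$$

By (5.2), it follows that $E\ge e^{-Cn}$. ∎

**Corollary 5.4** (Gevrey order). *On every $C^{0,\alpha}$ domain, the map $s\mapsto G_s$ is smooth in the operator norm. On each compact subset of $(0,1)$ it satisfies*

$$\|\partial_s^kG_s\|\le C^{k+1}(k!)^2,\qquad k\ge0 .$$

*On $\Omega_\alpha$, the exponent $2$ cannot be lowered on any subinterval of $(0,\min\{1,(N-1)/2\})$.*

*Proof.* Choose $\Xi$ with the given compact set in its interior, and write

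$$G_s=\Pi_0+\sum_{n\ge1}(\Pi_n-\Pi_{n-1}).$$

By Proposition 2.3 and Bernstein's interior inequality, the $k$th derivative of the $n$th term is at most $C(Cn)^ke^{-c\sqrt n}$ on that set. Summation gives the estimate.

Suppose that the estimate held on $\Omega_\alpha$ with an exponent $\sigma\in[1,2)$ on a closed interval in the stated range. The Chebyshev coefficients of $G_s$ on that interval would then be $O(e^{-cn^{1/\sigma}})$. This contradicts Theorem 5.1(ii) for that interval. ∎

## 6. Lower bound for general domains.

Without a uniform condition on the boundary, the transition from invisible to absorbing can be arbitrarily abrupt while its size stays fixed.

**Theorem 6.1.** *Let $N\ge2$ and $\Xi=[a,b]\subset(0,1)$. There is $c>0$ such that, for every $Q\ge1$ and every $Q$-point rule, some Lipschitz domain $\Omega\subset\Omega_0:=(-\frac12,\frac12)^N$ satisfies $e(\Omega,P_Q)\ge c/Q$. The desired state can be taken to be a fixed constant. Consequently,*

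$$\frac cQ\le\inf_{P_Q}\ \sup_{|\Omega|\le1}e(\Omega,P_Q)\le\frac CQ,$$

*where the supremum is over bounded open sets.*

*Proof. Step 1: a jump at a prescribed exponent.* Fix $\sigma\in(a,b)$. Let $\varepsilon\to0$ along the reciprocals of odd integers, define $r$ by $r^{N-2\sigma}=\varepsilon^N$, and set

$$\Omega^\varepsilon=\Omega_0\setminus(\varepsilon\mathbb Z^N+\overline B_r).$$

Since $r/\varepsilon\to0$, this is a Lipschitz domain for small $\varepsilon$. Let $G_s^\varepsilon$ and $G_s^0$ be the solution operators of $\Omega^\varepsilon$ and $\Omega_0$, both acting on $L^2(\Omega_0)$. By (2.1), $0\le G_s^\varepsilon\le G_s^0$.

We use Lemma 4.2 with $d=N$, so that $\delta\to0$ and $V=\operatorname{cap}(s)r^{2(\sigma-s)}$. Take $U$ for the radius $2r$ and $\Theta$ for the radius $r$. For $v\in C_c^\infty(\Omega_0)$, apply Lemma 4.1 with $T=1$ and $\varphi$ proportional to $ve^{-ix_N}$. This gives

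$$\|v(U-1)\|_s^2\le C_vV,\qquad\|v(1-\Theta)\|_{-s}^2\le C_v/V .$$

If $s<\sigma$, then $V\to0$ and $vU\in\widetilde H^s(\Omega^\varepsilon)$. Hence (2.1) shows that $((G_s^0-G_s^\varepsilon)z,z)\to0$ for every $z$. If $s>\sigma$, then $(G_s^\varepsilon v,v)\le C_v/V\to0$, because $v\Theta$ is supported outside $\Omega^\varepsilon$.

Uniformly bounded nonnegative operators converge strongly to zero if their quadratic forms tend to zero on a dense set. Therefore

$$G_s^\varepsilon\to\mathbf 1_{\{s<\sigma\}}G_s^0\quad\text{strongly, for every }s\ne\sigma. \tag{6.1}$$

*Step 2: two jumps that the rule cannot distinguish.* Let $u_d\equiv\min\{1,c_*\}$, with $c_*$ from Lemma 3.1, and suppose that $\sigma$ is not a node. By Lemma 3.1, (6.1), and dominated convergence, the optimal controls on $\Omega^\varepsilon$ converge in $L^2$ to

$$z(\sigma)=(\mu+K_\sigma)^{-1}M_\sigma u_d,\qquad M_\sigma=\int_{[a,\sigma)}G_s^0\,dP,\qquad K_\sigma=\int_{[a,\sigma)}(G_s^0)^2\,dP .$$

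The discrete controls converge to the analogous function $z_Q(\sigma)$, which is constant in $\sigma$ on intervals without nodes.

For $a<\sigma<\sigma'<a+\eta\le b$, we have $\|z(\sigma)\|\le C\eta$ and

$$(\mu+K_{\sigma'})\big(z(\sigma')-z(\sigma)\big)=\int_\sigma^{\sigma'}G_s^0\big(u_d-G_s^0z(\sigma)\big)\,dP(s).$$

Take the inner product with $u_d$, and note that $(G_s^0u_d,u_d)\ge c$ by Lemma 2.1(iii). For a fixed small $\eta$, we obtain

$$\|z(\sigma')-z(\sigma)\|\ge c(\sigma'-\sigma).$$

The interval $(a,a+\eta)$ contains a closed interval $[\sigma,\sigma']$ of length $\eta/(4Q)$ without nodes. Since $z_Q(\sigma)=z_Q(\sigma')$, we have $\|z-z_Q\|\ge c/Q$ at one of its endpoints. The corresponding domain $\Omega^\varepsilon$, with $\varepsilon$ small enough, proves the lower bound. The upper bound is Theorem 3.2(ii). ∎

## 7. Conclusion.

For the integral fractional Laplacian, the boundary affects how many samples of the exponent the risk-neutral problem requires. For a tolerance $\mathrm{tol}$, the spectral problem needs $O(\log(1/\mathrm{tol}))$ samples on any bounded open set. The integral problem needs $O(\log^2(1/\mathrm{tol}))$ samples on Hölder domains, and this order is necessary on $\Omega_\alpha$ when $a<(N-1)/2$. A guarantee for all bounded open sets of measure at most one requires a number of samples of order $1/\mathrm{tol}$. Gauss quadrature, the choice made in [2], attains both orders.

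We have not determined the constant in the exponent, and our lower bound for Hölder domains does not cover $N=2$ with $a\ge1/2$. We also make no claim that the root-exponential rate is optimal on a fixed Lipschitz domain.
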